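\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

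\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}
\title{Block Sampling Beats Row Sampling: $\Theta(d\log\log d)$ Rows for the Randomized Hadamard Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded linear regression, a randomized Hadamard transform of the data is split into blocks, and the servers that respond in time provide a random sample of these blocks. We ask how many rows such a sample needs in order to embed a $d$-dimensional subspace. With fixed accuracy and failure probability, uniform row sampling needs order $d\log d$ rows. We show that if the blocks are the cosets of a random binary subspace, then $O(d\log\log d)$ rows suffice, in every ambient dimension. The sketch still uses one sign diagonal and one Hadamard transform. We also prove that every data-oblivious rule for selecting and rescaling rows of this transform needs $\Omega(d\log\log d)$ rows, once the ambient dimension is at least $d\log d$. The optimal embedding dimension of a single randomized Hadamard transform is therefore $\Theta(d\log\log d)$.
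\end{abstract}

% - - - - - - - - - - - - - - -
\section{Introduction}

The \textit{subsampled randomized Hadamard transform} (SRHT) is a standard tool for compressing least squares problems \cite{AC06,DMMS11,Tro11}. It multiplies a data matrix $\Ab\in\R^{N\times d}$ by a random sign diagonal $\Db$ and the Hadamard matrix $\Hb$, and keeps $r$ random rows. Charalambides, Mahdavifar, Pilanci and Hero \cite{CMPH23} brought it to \textit{gradient coding} \cite{TLDK17}. In their \textit{block-SRHT}, each server stores a block of $\tau$ rows of $\Hb\Db\Ab$, and the first $q$ servers to respond determine a sketch with $r=q\tau$ rows. Their embedding theorem \cite[Theorem 3]{CMPH23} asserts that distortion $\epsilon$ is attained with probability $1-\delta$ when
\begin{equation}
\label{old_bound}
 q=\Theta\Big(\frac{d}{\tau}\cdot\frac{\log(Nd/\delta)\log(2d/\delta)}{\epsilon^2}\Big).
\end{equation}

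We keep the transform and the uniform sampling of blocks, and change only which rows form a block. The rows are indexed by $\F_2^n$, and our blocks are the cosets of a random subspace. For fixed $\epsilon$ and $\delta$, we prove the following.
\begin{enumerate}[label=(\Roman*)]
 \item For $\tau\le d/\mathrm{polylog}(d)$, the two logarithms in \eqref{old_bound} can be replaced by the single factor $\log(d/\tau)$. The largest such $\tau$ gives $r=O(d\log\log d)$, independently of $N$.
 \item For $N\ge d\log d$, no oblivious rule for selecting and rescaling rows of $\Hb\Db$ does better, whether or not it uses blocks.
 \item The partition has to be changed. With the consecutive blocks used in \cite{CMPH23}, the bound \eqref{old_bound} does not hold.
\end{enumerate}

The closest earlier result is due to Tropp \cite{Tro11}. For fixed distortion, he showed that $O((d+\log N)\log d)$ uniformly sampled rows suffice, and that $\Omega(d\log d)$ are necessary because of a coupon collector obstruction. Both bounds carry over to the garbled block-SRHT of \cite{CMPH23} with a uniform permutation and distinct blocks, since its sample is a uniform set of rows. To our knowledge, earlier Hadamard sketches that avoid this obstruction all add another mixing step. Yang \cite{Yan26} obtains $O(d/\epsilon^2)$ rows with a second sign diagonal and a second Hadamard transform. The same order is obtained in \cite{CDDR24,MG26} by following the transform with a sparse random matrix, and in \cite{Hei26} with a sparse matrix alone. Result (I) shows that the oversampling factor can be reduced exponentially without any such step. Result (II) shows that it cannot be made constant.

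Section \ref{setup_sec} fixes the model and notation. Section \ref{coset_sec} presents the sketch and its embedding guarantee, and Section \ref{lower_sec} gives the matching lower bound. Section \ref{concl_sec} discusses limitations and open questions. The proofs are in the appendices.

% - - - - - - - - - - - - - - -
\section{Coded Regression with Sampled Blocks}
\label{setup_sec}

\subsection{Least Squares and Stragglers}

We wish to minimize $\|\Ab\xb-\bb\|^2$, whose gradient is $g(\xb)=2\Ab^T(\Ab\xb-\bb)$. Let $N=2^n$, and index the rows by $G=\F_2^n$ through their binary expansions. Put $\chi_a(y)=(-1)^{a\cdot y}$, so that $\Hb_{ay}=\chi_a(y)/\sqrt N$. Let $\Db=\diag(\sigma_y)$, where the $\sigma_y$ are independent uniform signs.

The block size $\tau\le N$ is a power of two. The rows of $\Hb\Db[\Ab\ \bb]$ are split into $K=N/\tau$ blocks, one per server. We model the responding servers as $q$ uniformly sampled blocks. Sampling may be with replacement, or without replacement if $q\le K$, and our results cover both. Stacking the sampled blocks of $\Hb\Db$ and multiplying by $\sqrt{N/r}$ gives the sketching matrix $\Sk\in\R^{r\times N}$. The rescaled partial gradients of these servers add up to $\hat g(\xb)=2\Ab^T\Sk^T\Sk(\Ab\xb-\bb)$.

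\subsection{The Embedding Property and Notation}

Let $\Ub\in\R^{N\times d}$ have orthonormal columns and rows $u_y^T$. Its \textit{leverage scores} $\ell(y)=\|u_y\|^2$ lie in $[0,1]$ and sum to $d$. The \textit{distortion} of $\Sk$ on the range of $\Ub$ is
\[ \dist(\Sk,\Ub)=\|\Ub^T\Sk^T\Sk\Ub-\Ib_d\|. \]
Here $\|\cdot\|$ is the Euclidean or operator norm. For a weight $\rho:G\to[0,\infty)$ we write
\[ \|\Bb\|_\rho=\big\|\diag(\rho)^{1/2}\,\Bb\,\diag(\rho)^{1/2}\big\|, \]
and call $\sum_y\rho(y)$ the \textit{mass} of $\rho$. Logarithms are natural, and $[q]=\{1,\dots,q\}$. The constants $C,C_0,C_1,\dots$, and those implied by $O(\cdot)$ and $\lesssim$, are absolute unless we say that $\epsilon,\delta$ are fixed.

% - - - - - - - - - - - - - - -
\section{The Coset Block-SRHT}
\label{coset_sec}

Algorithm \ref{coset_alg} describes the sketch. Its first two steps are carried out once, and the sampling is repeated at every iteration of the descent. Encoding takes $O(Nd\log N)$ operations, as it does for the block-SRHT.

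\begin{algorithm}[h]
\caption{Coset Block-SRHT}
\label{coset_alg}
\KwIn{$N=2^n$, block size $\tau$, number of responses $q$}
\KwOut{$\Sk\in\R^{r\times N}$, where $r=q\tau$}
\textbf{Draw} $\Db$ and, independently, a uniformly random subspace $W\le G$ with $|W|=\tau$\\
\textbf{Partition} the rows of $\Hb\Db$ according to the cosets of $W$\\
\textbf{Sample} $q$ cosets $a_1+W,\dots,a_q+W$ uniformly\\
\textbf{Stack} the sampled blocks, and multiply by $\sqrt{N/r}$
\end{algorithm}

\subsection{The Role of the Partition}
\label{part_subsec}

Consecutive blocks are the cosets of one particular subspace, namely that of the $\log_2\tau$ lowest bits. A fixed subspace cannot be used.

\begin{Prop}
\label{fixed_prop}
Suppose that the blocks are the cosets of a fixed subspace, and that $q<d\le N/\tau$. Then there is a $\Ub$ with $\dist(\Sk,\Ub)\ge1$ for all signs and all samples.
\end{Prop}

For $N=d^2$, $\tau=d$ and fixed $\epsilon,\delta$, the bound \eqref{old_bound} is $O(\log^2d)$, whereas $d$ consecutive blocks are necessary. The variance calculation in \cite{CMPH23} omits the cross terms between different rows of a block.

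A random subspace, on the other hand, does better than independent rows. In Tropp's example \cite[Section 3.3]{Tro11}, $\Ub$ consists of the coordinate vectors indexed by a subspace of $G$ of size $d$. The rows of $\Hb\Db\Ub$ then take $d$ mutually orthogonal values, and the sample must contain all of them. For $\tau\ll d$ and a typical $W$, each block contains $\tau$ of these values, and two blocks contain either the same values or disjoint ones. Only $d/\tau$ coupons remain to be collected. We will show that, up to a constant, no other $\Ub$ is worse once $d/\tau$ exceeds a fixed power of $\log d$.

\subsection{Reduction to a Weighted Isometry}
\label{red_subsec}

Summing the characters over each sampled coset gives $\Sk^T\Sk=\Db\Mb\Db$, where
\begin{equation}
\label{M_def}
 \Mb_{yy'}=\mathbf 1[y+y'\in W^\perp]\cdot\frac1q\sum_{i=1}^q\chi_{a_i}(y+y').
\end{equation}
Thus $\Mb$ is block diagonal with respect to the $\tau$ cosets of $W^\perp$, which we call \textit{buckets}. The first lemma removes the signs at the cost of a constant factor.

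\begin{Lemma}
\label{sign_lem}
Let $\Ub$ have $N_0$ nonzero rows, let $p\ge1$ be an integer, and put $s=2p+1$. There is a family $\Ec$ of at most $(N_0+1)^s$ functions $\nu:G\to[0,1]$, each of mass at most $s+s^2$, such that every fixed symmetric $\Bb\in\R^{N\times N}$ satisfies
\[ \E\tr\big[(\Ub^T\Db\Bb\Db\Ub)^{2p}\big]\le d\Big(3\max_{\nu\in\Ec}\|\Bb\|_{\ell+\nu}\Big)^{2p}. \]
\end{Lemma}

The principle that random signs turn a restricted isometry into an embedding is due to Krahmer and Ward \cite{KW11}. Our proof bounds a multiplication operator on polynomials of low degree, an approach used for sparse sketches by Heidary \cite{Hei26}. Lemma \ref{sign_lem} asks only for an isometry weighted by the leverage scores, up to perturbations of small mass. The next result supplies it.

\begin{Prop}
\label{weight_prop}
There is an absolute $\epsilon_0>0$ for which the following holds. Let $0<\epsilon\le\epsilon_0$, $m\ge\epsilon^{-600}$ and $P=m^{1/300}$, and suppose that $m\tau\le N$ and $\log\tau\le P$. Let $\ell:G\to[0,1]$ have mass at most $m\tau$. Let $\Ec$ be a nonempty family of at most $e^P$ functions $G\to[0,1]$, each of mass at most $P$. If $q\ge\epsilon^{-2}\log(1/\epsilon)\,m\log m$, then with probability $1-O(m^{-0.03})$,
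\[ \max_{\nu\in\Ec}\|\Mb-\Ib_N\|_{\ell+\nu}=O(\epsilon). \]
\end{Prop}

A matrix Chernoff bound in each bucket would pay $\log\tau$ in the union bound, which brings back the factor $\log d$. We show instead that the buckets closely resemble one another. Outside a small exceptional set, their large Fourier coefficients come from those of $\ell$, up to signs. On any $k$ sampled blocks, these signs form only $2^{O(k)}$ relevant patterns. One chaining argument then handles all buckets together.

The first of these steps adapts the potential function for linear hashing of Jaber, Kumar and Zuckerman \cite{JKZ25}; see also \cite{DD24}. The chaining is in the tradition of \cite{RV08,Bou14,HR16}. We build its approximations by greedy Kaczmarz steps and count them as in sample compression \cite{LW86}. Compression arguments for bounded orthonormal systems also appear in \cite{BIK26}.

\subsection{Subspace Embedding of Algorithm \ref{coset_alg}}
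\label{emb_subsec}

Lemma \ref{sign_lem} and Proposition \ref{weight_prop} cover matrices $\Ub$ with polynomially many nonzero rows. Lindeberg's replacement method removes this restriction, and with it all dependence on $N$.

\begin{Thm}
\label{main_thm}
There is an absolute constant $C_0$ for which the following holds. Let $0<\epsilon,\delta<1/2$, let $\Ub\in\R^{N\times d}$ have orthonormal columns, and let
\[ m\ge\max\{d/\tau,\,m_0\},\qquad\text{where}\quad m_0=\Big(\frac{C_0\log(2d)}{\epsilon\delta}\Big)^{600}. \]
If $q\ge C_0\,\epsilon^{-2}\log(1/\epsilon)\,m\log m$, then the coset block-SRHT satisfies
\[ \Pr\big[\|\Ub^T\Sk^T\Sk\Ub-\Ib_d\|\le\epsilon\big]\ge1-\delta . \]
\end{Thm}

\begin{Cor}
\label{rows_cor}
For every block size $\tau\le d/m_0$, the conclusion of Theorem \ref{main_thm} holds with
\[ r=O\big(\epsilon^{-2}\log(1/\epsilon)\cdot d\log(d/\tau)\big). \]
For fixed $\epsilon,\delta$ and large $d$, the largest such $\tau$ gives $r=O(d\log\log d)$ and $q=(\log d)^{O(1)}$.
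\end{Cor}

\begin{Cor}
\label{grad_cor}
Given $W$ and $\Db$, the estimate $\hat g(\xb)$ is unbiased. Under the hypotheses of Theorem \ref{main_thm} with $d+1$ in place of $d$, at each iteration we have, with probability at least $1-\delta$,
\[ \|\hat g(\xb)-g(\xb)\|\le2\epsilon\,\|\Ab\|\,\|\Ab\xb-\bb\|\qquad\text{for all }\xb\in\R^d. \]
\end{Cor}

% - - - - - - - - - - - - - - -
\section{Optimality Among All Row Selection Rules}
\label{lower_sec}

A \textit{row selection rule} is a random matrix $\Sk=\Rb\Hb\Db$, where each row of $\Rb\in\R^{r\times N}$ has at most one nonzero entry. The joint law of $\Rb$ and the sign matrix $\Db$ is arbitrary, but does not depend on $\Ub$. This includes every partition into blocks, every permutation of the rows of $\Hb$, and every form of dependent or weighted sampling.

\begin{Thm}
\label{lower_thm}
Let $d$ be sufficiently large, $N\ge d\log d$, and $r\le\frac1{1600}\,d\log\log d$. For every row selection rule with $r$ rows, there is a matrix $\Ub$ consisting of $d$ coordinate vectors such that
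\[ \Pr\big[\dist(\Sk,\Ub)\le1/2\big]=O\big((\log d)^{-1/100}\big). \]
\end{Thm}

The proof counts the quadruples of selected indices that sum to zero. If there are few, the indices behave like independent coupons, and the coordinates indexed by a random subspace of $G$ defeat the sketch. Subspaces were used against uniform sampling in \cite{Tro11,BLLMR19}. If there are many such quadruples, then many pairs of columns of $\Sk$ are correlated, and a random set of coordinates defeats the sketch.

% - - - - - - - - - - - - - - -
\section{Concluding Remarks and Future Work}
\label{concl_sec}

For fixed $\epsilon,\delta\in(0,1/2)$ and $N\ge d\log d$, the best row selection rule for $\Hb\Db$ uses $\Theta(d\log\log d)$ rows. This order is attained by uniform block sampling, which is the sampling that stragglers induce.

The improvement is asymptotic. We have not optimized the exponent $600$, and it puts Corollary \ref{rows_cor} far beyond practical dimensions. We do not claim that the dependence on $\epsilon$ and $\delta$ is optimal; in particular, it is open whether the factor $\log(1/\epsilon)$ can be removed. We also make no security claim. Our partition is linear, so it does not meet the pseudorandomness hypothesis used for that purpose in \cite{CMPH23}.

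% - - - - - - - - - - - - - - -
\appendices
\section{Proofs of Section \ref{coset_sec}}

We use three standard results. Let $a_1,\dots,a_q$ be i.i.d., and let $Z=\sup_\varphi|\frac1q\sum_i\varphi(a_i)-\E\varphi(a_1)|$ over a class of functions on a finite set.
\begin{enumerate}[label=(T\arabic*)]
 \item \textit{Symmetrization} \cite[Ch.~11]{BLM13}. For independent uniform signs $\xi_i$, we have $\E Z\le\frac2q\E\sup_\varphi|\sum_i\xi_i\varphi(a_i)|$.
 \item \textit{Talagrand's inequality} \cite[Ch.~12]{BLM13}. If $|\varphi|\le b$ and $\Var\varphi(a_1)\le v$ throughout the class, then for $u>0$ we have $\Pr[Z>C(\E Z+\sqrt{vu/q}+bu/q)]\le e^{-u}$.
 \item \textit{Hoeffding's comparison} \cite{Hoe63,GN10}. A convex function of the sum of $q$ vectors drawn uniformly from a finite population has no larger mean without replacement than with replacement.
\end{enumerate}
We also use the following observation. A uniform subspace of dimension $k$ is the image of a uniform linear map $\Omega:\F_2^k\to G$, conditioned on injectivity. This event has probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Hence, in bounding the mean of a nonnegative function of $\Omega$, we may \textit{drop the conditioning} at the cost of a factor $4$.

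\subsection{Proposition \ref{fixed_prop} and Lemma \ref{sign_lem}}

\begin{proof}[Proof of Proposition \ref{fixed_prop}]
Let $W_0$ be the subspace, and let $\Ub$ consist of $d$ coordinate vectors indexed by elements of $W_0^\perp$. For $w\in W_0$, rows $a$ and $a+w$ of $\Hb\Db\Ub$ coincide. Hence $\Sk\Ub$ has rank at most $q<d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sign_lem}]
All indices in this proof range over the nonzero rows of $\Ub$, and all weights are zero elsewhere. For a set $T$ of at most $s$ indices, put $\nu_T(y)=1$ if $y\in T$, and otherwise
\[ \nu_T(y)=\min\Big\{1,\ s\sum_{z\in T}\frac{\ip{u_y}{u_z}^2}{\ell(z)}\Big\}. \]
Since $\sum_y\ip{u_y}{u_z}^2=\ell(z)$, the mass of $\nu_T$ is at most $s+s^2$. Let $\Ec=\{\nu_T\}$, $\rho_T=\ell+\nu_T$ and $b=\max_T\|\Bb\|_{\rho_T}$. We claim that, for $|T|\le2p$,
\begin{equation}
\label{frame_ineq}
 \sum_y\frac{u_yu_y^T}{\rho_{T\triangle\{y\}}(y)}\preceq3\Ib_d .
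\end{equation}
The terms with denominator at least $1$ contribute at most $\Ib_d$. The remaining indices form a set $T_0\subseteq T$, and their denominators are
\[ \omega_y=\ell(y)+s\sum_{z\in T\setminus\{y\}}\ip{u_y}{u_z}^2/\ell(z). \]
For any real numbers $c_y$,
\[ \Big\|\sum_{y\in T_0}c_yu_y\Big\|^2\le\sum_{y\in T_0}c_y^2\ell(y)+\frac12\sum_{\substack{y,z\in T_0\\y\ne z}}\Big(\frac{s\,c_y^2\ip{u_y}{u_z}^2}{\ell(z)}+\frac{c_z^2\ell(z)}{s}\Big)\le\frac32\sum_{y\in T_0}\omega_yc_y^2 . \]
So the matrix with columns $u_y/\sqrt{\omega_y}$, $y\in T_0$, has squared norm at most $3/2$. This proves \eqref{frame_ineq}.

Let $f(\sigma)=\sum_Tf_T\prod_{y\in T}\sigma_y$ be an $\R^d$-valued polynomial of degree at most $2p$. The coefficient of $\Db\Ub f$ at a set $T$ has $y$-th entry $\ip{u_y}{f_{T\triangle\{y\}}}$, and vanishes if $|T|>s$. Reindexing and applying \eqref{frame_ineq} gives
\[ \sum_{|T|\le s}\big\|\diag(\rho_T)^{-1/2}(\Db\Ub f)_T\big\|^2=\sum_{|T|\le2p}\sum_y\frac{\ip{u_y}{f_T}^2}{\rho_{T\triangle\{y\}}(y)}\le3\,\E\|f\|^2 . \]
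Put $\Xb=\Ub^T\Db\Bb\Db\Ub$. If $h$ is another such polynomial, Parseval's identity and Cauchy--Schwarz give
\[ \E\ip{h}{\Xb f}=\sum_T\ip{(\Db\Ub h)_T}{\Bb(\Db\Ub f)_T}\le3b\,(\E\|h\|^2)^{1/2}(\E\|f\|^2)^{1/2}. \]
When $f$ has degree at most $2p-2$, we may take $h=\Xb f$ and obtain $\E\|\Xb f\|^2\le(3b)^2\E\|f\|^2$. Starting from a constant coordinate vector and iterating, we get $\E\|\Xb^p\eb_j\|^2\le(3b)^{2p}$. Summing over $j\in[d]$ proves the lemma.
\end{proof}

\subsection{Proposition \ref{weight_prop}}

The next lemma is a weighted form of the potential argument in \cite{JKZ25}.

\begin{Lemma}
\label{hash_lem}
Let $F:G\to[0,1]$ have mean $\bar F$ and be constant on the cosets of a subspace $Y_0$. Let $Y$ be uniform among the subspaces containing $Y_0$ with $|Y|=L|Y_0|$. Write $F_Y(x)$ for the average of $F$ on $x+Y$. For $0<\lambda\le1$ and $t>0$,
\[ \Pr\Big[\max_xF_Y(x)>\bar F+t+\frac{\log(N/|Y|)}{\lambda L}\Big]\le\frac{\lambda\bar F}{t}. \]
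\end{Lemma}

\begin{proof}
Obtain $Y_{i+1}$ by adjoining a uniform $v\notin Y_i$ to $Y_i$, so that $Y=Y_j$ for $2^j=L$. Put $h_i=\exp(\lambda2^iF_{Y_i})$ and $\Psi_i=(\lambda2^i)^{-1}\log\E_xh_i(x)$. Then $h_{i+1}(x)=h_i(x)h_i(x+v)$.

The correlation $\E_xh_i(x)h_i(x+v)$ has average $(\E_xh_i)^2$ over $v\in G$, and by Cauchy--Schwarz it is maximal for $v\in Y_i$. Its average over $v\notin Y_i$ is therefore at most $(\E_xh_i)^2$. Jensen's inequality gives $\E\Psi_{i+1}\le\E\Psi_i$, and also $\Psi_j\ge\bar F$. Since $\Psi_0\le\lambda^{-1}(e^\lambda-1)\bar F\le(1+\lambda)\bar F$, Markov's inequality yields $\Pr[\Psi_j>\bar F+t]\le\lambda\bar F/t$. Finally, $\max_xh_j(x)\le(N/|Y|)\E_xh_j(x)$.
\end{proof}

We now assume the hypotheses of Proposition \ref{weight_prop}. Taking $\epsilon_0$ small ensures that $m$ is large. Until the last step we sample with replacement, so that the $a_i$ are i.i.d.\ uniform on $G$, and we take
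\[ q=q_0:=\lceil\epsilon^{-2}\log(1/\epsilon)\,m\log m\rceil\le m^{1.01}. \]
Set $\eta=m^{-0.1}$ and $\theta=m^{-0.01}$, and define
\[ \kappa(a)=\frac1{m\tau}\sum_y\ell(y)\chi_a(y),\qquad\Delta=\{a:|\kappa(a)|\ge\eta\},\qquad\alpha=\kappa\mathbf 1_\Delta,\qquad\beta=\kappa-\alpha . \]
By Parseval's identity,
\begin{equation}
\label{parseval}
 \E_a\kappa(a)^2\le\frac1{m\tau},\qquad\frac{|\Delta|}N\le\frac1{\eta^2m\tau}=\frac{m^{-0.8}}\tau .
\end{equation}
For a function $\psi$ on $G$ and a subspace $V$, write $\psi_{V,x}(a)=\sum_{w\in V}\psi(a+w)\chi_w(x)$. Then
\begin{equation}
\label{poisson}
 \kappa_{V,x}(a)=\frac{|V|}{m\tau}\sum_{y\in x+V^\perp}\ell(y)\chi_a(y).
\end{equation}
Thus $\kappa_{W,x}$ lists the Fourier coefficients of one bucket. The exceptional set, on which $\alpha$ fails to account for them, is
\[ \Xc=\{a\in G:\max_x|\beta_{W,x}(a)|>13\theta\}. \]

\begin{Lemma}
\label{local_lem}
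With probability $1-O(m^{-0.03})$ over $W$, every bucket has $\ell$-mass at most $3m$, and $|\Xc|/N\le m^{-1.1}$.
\end{Lemma}

\begin{proof}
Let $J$ be the power of two in $[m^{0.02},2m^{0.02})$. Draw a uniform subspace $V$ of size $J\tau\le N$, and then draw $W$ uniformly inside $V$. Let $\mathcal G$ be the event that every coset of $V^\perp$ has $\ell$-mass at most $3m/J$. On $\mathcal G$, every bucket has mass at most $3m$.

Apply Lemma \ref{hash_lem} with $F=\ell$, $Y_0=\{0\}$, $Y=V^\perp$, $t=m\tau/N$ and $\lambda=2PJ/m$. As $\log(J\tau)\le2P$, each of the three terms in the threshold is at most $m\tau/N$. Hence $\Pr[\mathcal G^c]\le\lambda\le m^{-1/2}$.

Fix $V$ satisfying $\mathcal G$, and $a$ with $|(a+V)\cap\Delta|\le1$. Then $|\kappa_{V,x}(a)|\le3$ by \eqref{poisson}, and $|\alpha_{V,x}(a)|\le1$. So $|\beta_{V,x}(a)|\le4$ for all $x$. Let $F(x)=\mathbf 1[|\beta_{V,x}(a)|>\theta]$. Since $\beta_{W,x}(a)$ is the average of $\beta_{V,x'}(a)$ over $x'\in x+W^\perp$,
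\[ |\beta_{W,x}(a)|\le\theta+4F_{W^\perp}(x). \]
Apply Lemma \ref{hash_lem} with $Y_0=V^\perp$, $Y=W^\perp$, $\lambda=1$ and $t=\theta$, noting that $(\log\tau)/J\le\theta$. If $\bar F\le\theta$, it gives $\Pr[\max_xF_{W^\perp}(x)>3\theta]\le\bar F/\theta$. This bound is trivial if $\bar F>\theta$. Therefore
\begin{equation}
\label{exc_cond}
 \Pr[a\in\Xc\mid V]\le\bar F/\theta\le\theta^{-5}\,\E_x\beta_{V,x}(a)^4 .
\end{equation}

We next average over $V$ and a uniform $a$. Writing $V$ as the image of $\Omega$, we have
\[ \E_x\beta_{V,x}(a)^4=\sum_{c_1+c_2+c_3+c_4=0}\ \prod_{i=1}^4\beta(a+\Omega c_i). \]
For every $\Omega$, the right side equals $\E_u(\sum_c\beta(a+\Omega c)(-1)^{c\cdot u})^4\ge0$. We may thus drop the conditioning. There are three kinds of quadruples.
\begin{itemize}
 \item Those with four equal entries contribute $J\tau\,\E\beta^4\le J\eta^2/m$.
 \item Those with two distinct pairs contribute at most $3(J\tau)^2(\E\beta^2)^2\le3J^2/m^2$.
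 \item Those with four distinct entries contribute at most
 \[ (J\tau)^3\,\E_{a,w,w'\in G}\,\beta(a)\beta(a+w)\beta(a+w')\beta(a+w+w')=(J\tau)^3\sum_y\hat\beta(y)^4, \]
 where $\hat\beta(y)=\E_a\beta(a)\chi_a(y)$. By \eqref{parseval}, we have $|\hat\beta(y)|\le\ell(y)/(m\tau)+\E|\alpha|\le2/(\eta m\tau)$ and $\sum_y\hat\beta(y)^2\le1/(m\tau)$. The contribution is at most $4J^3/(\eta^2m^3)$.
\end{itemize}
The total is $O(m^{-1.18})$. Dropping the conditioning in the same way,
\[ \Pr[|(a+V)\cap\Delta|\ge2]\le4(J\tau|\Delta|/N)^2\lesssim m^{-1.56}. \]
Together with \eqref{exc_cond}, this gives $\E[\mathbf 1_{\mathcal G}|\Xc|/N]\lesssim m^{-1.13}$. Markov's inequality completes the proof.
\end{proof}

A \textit{hit} is a triple $(i,j,w)$ with $i\ne j$ in $[q]$, $w\in W$ and $a_i+a_j+w\in\Delta$. For $I\subseteq[q]$, define
\[ \Lambda(I)=\operatorname{span}\{w+w':\ (i,j,w)\text{ and }(i,j',w')\text{ are hits, for some }i\notin I\text{ and }j,j'\in I\}. \]
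Call the sample $(a_i)$ \textit{regular} if the following hold:
\begin{enumerate}[label=(R\arabic*)]
 \item for every $j$, fewer than $60$ indices $i\ne j$ have $a_i+a_j\in\Xc$;
 \item $\dim\Lambda(I)<3|I|+20$ whenever $|I|\le P$.
\end{enumerate}

\begin{Lemma}
\label{reg_lem}
With probability $1-O(m^{-0.03})$, the subspace $W$ satisfies the conclusions of Lemma \ref{local_lem}, and also $\Pr[\text{the sample is not regular}\mid W]\le2m^{-4}$.
\end{Lemma}

\begin{proof}
Given $a_j$, the sums $a_i+a_j$ for $i\ne j$ are independent and uniform. So if $|\Xc|/N\le m^{-1.1}$, then (R1) fails with probability at most $q(qm^{-1.1})^{60}\le m^{-4}$.

Associate to a hit $(i,j,w)$ the vector $(\eb_i+\eb_j,w)\in\F_2^q\times W$. Consider the following property:
\begin{itemize}
 \item[$(*)$] for every set of $k\le m^{0.01}$ indices, the vectors of the hits with both indices in that set span a space of dimension less than $1.5k+10$.
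\end{itemize}
Write $w=\Omega c$ and drop the conditioning. The map $(z,c)\mapsto\sum_iz_ia_i+\Omega c$ is then a uniform linear map into $G$, so it sends linearly independent vectors to independent uniform points. With $R_k=\lceil1.5k+10\rceil$, a union bound and \eqref{parseval} show that $(*)$ fails with probability at most
\[ 4\sum_{1\le k\le m^{0.01}}q^k\big(k^2\tau|\Delta|/N\big)^{R_k}\le4\sum_{k\ge1}m^{1.01k-0.78(1.5k+10)}\lesssim m^{-7}. \]
By Markov's inequality, the conditional failure probability given $W$ is at most $m^{-4}$, except with probability $O(m^{-3})$.

It remains to see that $(*)$ implies (R2). Suppose that $|I|\le P$, and that $\Lambda(I)$ has $R=3|I|+20$ independent generators $w+w'$. Choose a witnessing index $i\notin I$ for each, and let $I'$ be the set of these indices. Then $|I'|\le R$ and $|I\cup I'|\le4P+20\le m^{0.01}$.

The span of the hit vectors inside $I\cup I'$ contains the $R$ independent vectors $(\eb_j+\eb_{j'},w+w')$, which vanish on the coordinates in $I'$. For each $i\in I'$, it also contains a vector whose restriction to $I'$ is $\eb_i$. So $(*)$ gives $R+|I'|<1.5(|I|+|I'|)+10$. As $|I'|\le R$, this forces $R<3|I|+20$, a contradiction.
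\end{proof}

Fix $W$ as in Lemma \ref{reg_lem}. Let $\omega$ range over the pairs consisting of a bucket $x+W^\perp$ and a function $\nu\in\Ec$. There are at most $e^{2P}$ such pairs. Define
\[ v_i^\omega=(4m)^{-1/2}\big(\sqrt{\ell(y)+\nu(y)}\,\chi_{a_i}(y)\big)_{y\in x+W^\perp}. \]
Then $\|v_i^\omega\|\le1$. By \eqref{poisson}, $\ip{v_i^\omega}{v_j^\omega}$ is within $P/(4m)$ of $\frac14\kappa_{W,x}(a_i+a_j)$. Hence
\begin{equation}
\label{gram_approx}
 \big|\ip{v_i^\omega}{v_j^\omega}-\tfrac14\alpha_{W,x}(a_i+a_j)\big|\le4\theta\qquad\text{if }a_i+a_j\notin\Xc .
\end{equation}
For an integer $k\ge1$, let $\Tc_k\subset\R^q$ consist of the vectors $(|\sum_{j\in I}c_j\ip{v_i^\omega}{v_j^\omega}|)_{i\in[q]}$, over all $\omega$, all $|I|\le k$, and all $c\in\R^I$ with $\|c\|_1\le k$.

\begin{Lemma}
\label{net_lem}
If the sample is regular and $1\le k\le m^2$, then $\Tc_k$ has a $(1/k)$-net $\mathcal N_k$ in the norm $\|\cdot\|_\infty$, with $|\mathcal N_k|\le m^{Ck}$.
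\end{Lemma}

\begin{proof}
We sort the triples $(\omega,I,c)$ into classes and take one vector from each class. First record $I$ and, for each $c_j$, the grid interval of length $1/(2k^2)$ that contains it. There are $m^{O(k)}$ possibilities. Changing $c$ within a class moves each coordinate by at most $1/(2k)$. If $k\ge P$, we also record $\omega$, which has at most $e^{2k}$ values, and we are done.

Suppose that $k<P$. By (R1), at most $61k$ indices $i$ either lie in $I$ or have $a_i+a_j\in\Xc$ for some $j\in I$. For these, record the $i$-th coordinate itself, which lies in $[0,k]$, to accuracy $1/k$. Record also the restriction of the character $w\mapsto\chi_w(x)$ to $\Lambda(I)$. By (R2), there are still only $m^{O(k)}$ classes.

By \eqref{gram_approx}, every other coordinate $i$ is within $4\theta k$ of
\[ \frac14\Big|\sum_{j\in I}\ \sum_{w:\,(i,j,w)\text{ is a hit}}c_j\,\kappa(a_i+a_j+w)\,\chi_w(x)\Big| . \]
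If the sum is nonempty, choose some $w_0$ that occurs in it and multiply through by $\chi_{w_0}(x)$. This preserves the absolute value, and every resulting $w+w_0$ lies in $\Lambda(I)$. So the expression depends on $\omega$ only through the recorded restriction. Two vectors in the same class therefore differ in coordinate $i$ by at most $1/(2k)+8\theta k$. This is at most $1/k$, because $16\theta P^2\le1$.
\end{proof}

Let $\Tc=\{(|\ip{v_i^\omega}{f}|)_{i\in[q]}:\ \omega\text{ arbitrary},\ \|f\|\le1\}$ and $\Gamma=\sup_{t\in\Tc}\|t\|^2$.

\begin{Lemma}
\label{chain_lem}
If the sample is regular, then $\E_\xi\sup_{t\in\Tc}|\sum_i\xi_it_i^2|\lesssim\epsilon\Gamma+\epsilon^{-1}\log(1/\epsilon)\log m$.
\end{Lemma}

\begin{proof}
\textit{Approximations.} Let $t\in\Tc$ come from $\omega$ and $f$, and write $v_i=v_i^\omega$. Start with $f_0=0$. Choose $i$ attaining $g_k=\max_i|\ip{v_i}{f-f_k}|$, and put $f_{k+1}=f_k+\ip{v_i}{f-f_k}v_i$. Then $\|f-f_{k+1}\|^2\le\|f-f_k\|^2-g_k^2$, so $\sum_kg_k^2\le1$.

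For $0\le s\le s_*:=\lceil\log_4q\rceil$, let $\gamma_s=2^{-s}$, and let $k_s$ be the first $k$ with $g_k\le\gamma_s$. Then $k_s\le4^s$, and
\[ \sum_s\gamma_s^2k_s\le\sum_k\ \sum_{s:\,\gamma_s<g_k}\gamma_s^2\le\frac43 . \]
Put $k_s'=k_s+2^s\le8q\le m^2$. The vector $(|\ip{v_i}{f_{k_s}}|)_i$ lies in $\Tc_{k_s'}$. By Lemma \ref{net_lem}, there is $t^s\in\mathcal N_{k_s'}$ with $\|t-t^s\|_\infty\le2\gamma_s$. The partial sums $b_s=k_0'+\dots+k_s'$ satisfy
\begin{equation}
\label{budget}
 \sum_s\gamma_s^2b_s\le\frac43\sum_s\gamma_s^2k_s'\le5 .
\end{equation}

\textit{Increments.} Put $\bar t_i^{\,s}=\max\{t_i^s-2\gamma_s,0\}$, so that $t_i-4\gamma_s\le\bar t_i^{\,s}\le t_i$. We stop refining a coordinate once its relative error is small. Let $s_i$ be the first $s$ with $\bar t_i^{\,s}\ge\gamma_s/\epsilon$, or $\infty$ if there is none. Define
\[ z_i^s=\bar t_i^{\,\min\{s,s_i\}},\qquad z_i^{-1}=0,\qquad h_i^s=(z_i^s)^2-(z_i^{s-1})^2 . \]
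We have $0\le t_i-z_i^{s_*}\le4\epsilon t_i+4\gamma_{s_*}$ and $\gamma_{s_*}\le q^{-1/2}$. Therefore
\begin{equation}
\label{remainder}
 \sum_i\Big|t_i^2-\sum_sh_i^s\Big|\le8\epsilon\Gamma+8\sqrt\Gamma .
\end{equation}
Next, $|h_i^s|\le2t_i\min\{t_i,8\gamma_s\}$. If $s\ge1$ and $h_i^s\ne0$, then $\bar t_i^{\,s-1}<\gamma_{s-1}/\epsilon$, which implies $t_i\le10\gamma_s/\epsilon$. The last inequality also holds for $s=0$, as $t_i\le1$. It follows that
\begin{equation}
\label{increments}
 \sum_s\frac{\|h^s\|^2}{\gamma_s^2}\le4\sum_it_i^2\sum_{s:\,t_i/\gamma_s\le10/\epsilon}\min\{t_i/\gamma_s,8\}^2\lesssim\Gamma\log(1/\epsilon).
\end{equation}

\textit{Union bound.} The vector $h^s$ is determined by $t^0,\dots,t^s$. An integer $b\ge1$ is an ordered sum of positive integers in $2^{b-1}$ ways. Hence the set $\mathcal H_b$ of all nonzero $h^s$ that arise with $b_s=b$, over all $t$ and $s$, has at most $2^bm^{Cb}$ elements. Let
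\[ \Xi=\sup_{b\ge1}\ \max_{h\in\mathcal H_b}\frac{|\ip{\xi}{h}|}{\|h\|\sqrt{b\log m}} . \]
Hoeffding's inequality gives $\Pr[\Xi>u]\le\sum_{b\ge1}2^{b+1}m^{(C-u^2/2)b}$, so $\E\,\Xi\lesssim1$. By Cauchy--Schwarz, \eqref{budget} and \eqref{increments}, every $t\in\Tc$ satisfies
\[ \sum_s|\ip{\xi}{h^s}|\le\Xi\sqrt{\log m}\sum_s\sqrt{b_s}\,\|h^s\|\lesssim\Xi\sqrt{\Gamma\log(1/\epsilon)\log m}. \]
Adding \eqref{remainder} and using the inequality of arithmetic and geometric means proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weight_prop}]
We work conditionally on a subspace $W$ as in Lemma \ref{reg_lem}. On its bucket, $4m\,\E[v_i^\omega(v_i^\omega)^T]=\diag(\ell+\nu)\preceq2\Ib$. By \eqref{M_def},
\[ Z:=\max_{\nu\in\Ec}\|\Mb-\Ib_N\|_{\ell+\nu}=\sup_{\omega,\,\|f\|\le1}\Big|\frac{4m}q\sum_{i=1}^q\big(\ip{v_i^\omega}{f}^2-\E\ip{v_i^\omega}{f}^2\big)\Big| . \]
In particular $4m\Gamma/q\le2+Z$. Apply (T1). Use Lemma \ref{chain_lem} for regular samples, and the bound $|\sum_i\xi_it_i^2|\le q$ for the others. For $q=q_0$ this gives
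\[ \E Z\lesssim\frac mq\Big(\epsilon\,\E\Gamma+\frac{\log(1/\epsilon)\log m}\epsilon\Big)+m^{-3}\lesssim\epsilon(1+\E Z). \]
Since $Z$ is bounded and $\epsilon_0$ is small, $\E Z\lesssim\epsilon$.

For $q>q_0$, the matrix $\Mb$ is the average of the corresponding matrices over all subsamples of size $q_0$. By convexity, $\E Z\lesssim\epsilon$ still holds. Now apply (T2) with $b=4m$ and $v=8m$. As $m/q\le\epsilon^2/\log m$, we get $\Pr[Z>C_1\epsilon u]\le m^{-u}$ for all $u\ge1$. Integration gives
\[ \E\max\{Z-C_1\epsilon,0\}\le C_1\epsilon/m . \]
The quantity inside the expectation is a convex function of the vector that counts how often each block is sampled. By (T3), the same bound holds without replacement. In both cases $\Pr[Z>2C_1\epsilon]\le1/m$. Adding the probability of the subspaces excluded in Lemma \ref{reg_lem} completes the proof.
\end{proof}

\subsection{Theorem \ref{main_thm} and its Corollaries}

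\begin{proof}[Proof of Theorem \ref{main_thm}]
It suffices to obtain distortion $O(\epsilon)$ with probability $1-O(\delta)$, for $\epsilon$ below a small absolute constant. The statement then follows by rescaling $\epsilon,\delta$ and enlarging $C_0$. Put $Q=2d/(\epsilon\delta)$.

\textit{Two easy cases.} Suppose that $K<m$. Then $q>K$, so we are sampling with replacement. If block $j$ is sampled $n_j$ times, then $\|\Sk^T\Sk-\Ib_N\|=\max_j|Kn_j/q-1|$. By Chernoff's bound, this exceeds $\epsilon$ with probability at most $2m\exp(-\epsilon^2q/(3m))\le\delta$.

Suppose next that $r\ge Q^2$. With replacement, and for $y\ne y'$, \eqref{M_def} gives $\E\Mb_{yy'}^2=\Pr[y+y'\in W^\perp]/q\le1/r$. The diagonal entries of $\Mb$ equal $1$, so averaging over the signs yields
\[ \E\|\Ub^T\Sk^T\Sk\Ub-\Ib_d\|_F^2\le\frac2r\sum_{y\ne y'}\ell(y)\ell(y')\le\frac{2d^2}r\le\epsilon^2\delta . \]
By (T3) this also holds without replacement, and Markov's inequality applies. From now on, $m\tau\le N$ and $r\le Q^2$.

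\textit{Few nonzero rows.} Suppose that $\Ub$ has at most $Q^{15}$ nonzero rows. Take $\Ec$ from Lemma \ref{sign_lem} with $p=\lceil\log(d/\delta)\rceil$. Then $\log|\Ec|$, $\log\tau$ and the masses of the members of $\Ec$ are all $O(\log^2Q)$. They are at most $P=m^{1/300}$ when $C_0$ is large. By Proposition \ref{weight_prop},
\[ b:=\max_{\nu\in\Ec}\|\Mb-\Ib_N\|_{\ell+\nu}=O(\epsilon) \]
with probability $1-O(\delta)$. The signs are independent of $\Mb$. So Lemma \ref{sign_lem} with $\Bb=\Mb-\Ib_N$ gives $\Pr[\dist(\Sk,\Ub)>9b\mid\Mb]\le d\,9^{-p}\le\delta$.

\textit{General $\Ub$.} Let $\ell_0=Q^{-14}$, and for each nonzero row let $\pi_y=\min\{1,\ell(y)/\ell_0\}$. Let $\zeta_y$ be independent Bernoulli variables with means $\pi_y$, independent of $\Sk$. Let $\Ub'$ have rows $\zeta_yu_y^T/\sqrt{\pi_y}$, with the zero rows left unchanged. The expected number of nonzero rows of $\Ub'$ is at most $d/\ell_0$, and
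\[ \E\|\Ub'^T\Ub'-\Ib_d\|_F^2\le\sum_{y:\,\pi_y<1}\ell(y)^2/\pi_y\le d\ell_0\le\epsilon^2\delta . \]
So with probability at least $1-2\delta$, the matrix $\Ub'$ has at most $Q^{15}$ nonzero rows and $\|\Ub'^T\Ub'-\Ib_d\|\le\epsilon$. Let $\mathcal A_t$ be the set of $r\times d$ matrices whose $d$ singular values lie in $[1-t,1+t]$. The previous case, applied to $\Ub'(\Ub'^T\Ub')^{-1/2}$, gives $\Pr[\Sk\Ub'\in\mathcal A_{C_2\epsilon}]=1-O(\delta)$.

To pass from $\Ub'$ to $\Ub$, define
\[ F(\Yb)=\Pr\big[\Yb+Q^{-2}\mathbf G\in\mathcal A_{(C_2+1)\epsilon}\big], \]
where $\mathbf G$ is an $r\times d$ standard Gaussian matrix. We have $\Pr[Q^{-2}\|\mathbf G\|_F>\epsilon]\le Q^{-4}rd/\epsilon^2\le\delta$. Hence $F\ge1-\delta$ on $\mathcal A_{C_2\epsilon}$, and $F\le\delta$ outside $\mathcal A_{(C_2+2)\epsilon}$. Differentiating the Gaussian density shows that the third derivative of $F$ in a direction $\mathbf E$ is $O(Q^6\|\mathbf E\|_F^3)$ at every point.

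Condition on $W$ and the sampled blocks. Then $\Sk\Ub=\sum_y\sigma_y\phi_yu_y^T$ for fixed unit vectors $\phi_y\in\R^r$. The matrix $\Sk\Ub'$ is the same sum with $\sigma_y\zeta_y/\sqrt{\pi_y}$ in place of $\sigma_y$. These two variables have the same mean and variance, and coincide when $\pi_y=1$. Replacing them one at a time and using Taylor's theorem, we obtain
\[ |\E F(\Sk\Ub)-\E F(\Sk\Ub')|\lesssim Q^6\sum_{y:\,\pi_y<1}\frac{\ell(y)^{3/2}}{\sqrt{\pi_y}}\le Q^6d\sqrt{\ell_0}\le\delta . \]
Therefore $\Pr[\Sk\Ub\in\mathcal A_{(C_2+2)\epsilon}]\ge\E F(\Sk\Ub)-\delta=1-O(\delta)$. On this event the distortion is $O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{rows_cor} and \ref{grad_cor}]
For Corollary \ref{rows_cor}, take $m=d/\tau$. The largest admissible power of two $\tau$ has $m_0\le m<2m_0$.

For Corollary \ref{grad_cor}, each block is sampled $q/K$ times on average, so $\E[\Sk^T\Sk\mid W,\Db]=\Ib_N$. Let $\Ub$ be an orthonormal basis of the range of $[\Ab\ \bb]$. Then
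\[ \hat g(\xb)-g(\xb)=2\Ab^T\Ub(\Ub^T\Sk^T\Sk\Ub-\Ib)\Ub^T(\Ab\xb-\bb), \]
and Theorem \ref{main_thm} applies.
\end{proof}

% - - - - - - - - - - - - - - -
\section{Proofs of Section \ref{lower_sec}}

\begin{proof}[Proof of Theorem \ref{lower_thm}]
Put $\zeta=(\log d)^{-1/100}$. We construct a random set $T$ of $d$ coordinates on which every fixed sketch $\Rb\Hb\Db$ has distortion greater than $1/2$ with probability $1-O(\zeta)$. Averaging over $(\Rb,\Db)$ then yields one set $T$ as required.

Let $d'=2^k$ lie in $(d/4,d/2]$. Let $T_1$ be the span of independent uniform points $y_1,\dots,y_k\in G$. Let $T_2$ contain each point of $G$ independently with probability $\pi=d/(4N)$. With probability $1-O(d/N+1/d)=1-O(\zeta)$, the $y_i$ are linearly independent and $|T_2|\le d/2$. In that case extend $T_1\cup T_2$ to a set $T$ of size $d$ by a fixed rule. Otherwise let $T$ be a fixed set of size $d$.

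Fix $\Rb$ and $\Db$. The function $\mu(a)=(\Rb^T\Rb)_{aa}/N$ is nonnegative and is supported on at most $r$ points. We have $\Sk^T\Sk=\Db\Mb\Db$, where now
\[ \Mb_{yy'}=\varphi(y+y'),\qquad\varphi(z)=\sum_a\mu(a)\chi_a(z). \]
The distortion on $T$ is $\|\Mb_{T,T}-\Ib\|$, which is monotone in $T$. It therefore suffices to show that $T_1$ or $T_2$ has large distortion.

Let $L(a)=(a\cdot y_1,\dots,a\cdot y_k)$. When the $y_i$ are linearly independent, the eigenvalues of $\Mb_{T_1,T_1}$ are the numbers $d'\mu(L^{-1}(u))$, for $u\in\F_2^k$. So we may assume that $\max_a\mu(a)\le3/(2d')\le6/d$. By considering the diagonal of $\Mb$, we may also assume that $|\varphi|\le\varphi(0)\le3/2$.

The hypothesis on $r$ gives $e^{4r/d'}\le1/\zeta$, and in particular $r\le d/\zeta$. Let $A=\{a:\mu(a)\ge\zeta^3/d\}$, so that $\mu(G\setminus A)\le\zeta^2$. Let $E(A)$ be the number of quadruples in $A^4$ that sum to zero.

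\textit{Case 1: $E(A)\le\zeta^4d^3$.} Let $L'$ consist of the first $k-1$ coordinates of $L$, and put $A_u=A\cap L'^{-1}(u)$ for $u\in\F_2^{k-1}$. Call $u$ \textit{unsplit} if $a\cdot y_k$ is constant on $A_u$, which includes the case $A_u=\emptyset$. Let $Y$ be the fraction of unsplit $u$. By Jensen's inequality,
\[ \E[Y\mid L']\ge\E_u2^{-|A_u|}\ge2^{-2r/d'}\ge\zeta . \]
If $u\ne u'$ and $A_u\cup A_{u'}$ is affinely independent, then the events that $u$ and $u'$ are unsplit are independent given $L'$. We bound the probability of affine dependence when $u$, $u'$ and $L'$ are independent and uniform.

A minimal affinely dependent set has $2t\ge4$ elements. They sum to zero, and any $2t-1$ of them are affinely independent. The number of $2t$-tuples from $A$ that sum to zero is
\[ \E_z\Big(\sum_{a\in A}\chi_a(z)\Big)^{2t}\le r^{2t-4}E(A). \]
A common uniform shift does not change the law of $(u,u')$, so we may regard $L'$ as a uniform affine map. Such a map sends affinely independent points to independent uniform values. A given minimal set thus lies in $A_u\cup A_{u'}$ with probability at most $(4/d')^{2t-1}$. Consequently,
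\[ \E\Var(Y\mid L')\le\frac2{d'}+\sum_{t\ge2}\frac{r^{2t-4}E(A)}{(2t)!}\Big(\frac4{d'}\Big)^{2t-1}\le\frac2{d'}+\frac{64E(A)}{d'^3}e^{4r/d'}\lesssim\zeta^3 . \]
By Chebyshev's inequality, $Y\ge\zeta/2$ with probability $1-O(\zeta)$. Each unsplit $u$ yields a fiber of $L$ that misses $A$, so there are then at least $\zeta d'/4$ such fibers. Their total $\mu$-mass is at most $\zeta^2$. One of them gives an eigenvalue of $\Mb_{T_1,T_1}$ that is at most $4\zeta<1/2$.

\textit{Case 2: $E(A)>\zeta^4d^3$.} Since $\mu\ge0$,
\[ \E_z\varphi(z)^4\ge(\zeta^3/d)^4E(A)\ge\zeta^{16}/d,\qquad\E_z\varphi(z)^2=\sum_a\mu(a)^2\le9/d . \]
Put $\vartheta=\zeta^{17}$. The points with $\varphi(z)^2<\vartheta$ contribute at most $9\vartheta/d$ to the fourth moment. The point $z=0$ contributes at most $6/N\le6\zeta^{100}/d$. As $\varphi^4\le6$, for large $d$ at least $8\vartheta N/d$ nonzero points satisfy $\varphi(z)^2\ge\vartheta$. Choose a set $B$ of $\lceil4\vartheta N/d\rceil$ of them, so that $\vartheta\le\pi|B|\le1$. Let $j=\lceil1/\vartheta\rceil$. Since $N\ge d\log d$, we have $j\le|B|$.

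A \textit{star} consists of a center $y\in G$ and $j$ distinct leaves in $y+B$. If $T_2$ contains a star, then row $y$ of $\Mb_{T_2,T_2}-\Ib$ has squared norm at least $j\vartheta\ge1$, so the distortion is at least $1$. Let $X$ count the stars contained in $T_2$. Because $j=O((\log d)^{0.17})$,
\[ \E X=N\binom{|B|}j\pi^{j+1}\ge\frac d4\Big(\frac\vartheta j\Big)^j=d^{1-o(1)} . \]

To bound the variance, fix a star. Give its $j+1$ points weight $1$ and all other points weight $\pi$, and let the weight of a star be the product of the weights of its points. This is the probability that it lies in $T_2$, given that the fixed star does.

A star that meets the fixed one has its center either in the fixed star or in a translate of $B$ by one of its points. The possible centers thus have total weight at most $(j+1)(1+\pi|B|)\le2(j+1)$. For each center, the possible sets of leaves have total weight at most $(j+1+\pi|B|)^j\le(j+2)^j$. Disjoint stars occur independently, so
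\[ \Var X\le2(j+2)^{j+1}\,\E X=d^{o(1)}\,\E X . \]
By Chebyshev's inequality, $\Pr[X=0]\le d^{-1+o(1)}=O(\zeta)$.
\end{proof}

% - - - - - - - - - - - - - - -
\end{document}
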